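# A SHORT SMOOTHED ANALYSIS OF K-MEANS CLUSTERING WITH BREGMAN DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means method can need exponentially many iterations, yet it is fast on typical data. For general Bregman divergences, Manthey and Röglin explained this by bounding the expected number of iterations on $n$ perturbed points in $\mathbb{R}^d$ by $\mathrm{poly}(n^{\sqrt k},1/\sigma)$ and by $k^{kd}\cdot\mathrm{poly}(n,1/\sigma)$, up to parameters of the divergence. Here $\sigma$ measures the amount of noise.

We derive both bounds from a single lemma, which is proved by elementary linear algebra and one union bound. The argument needs fewer assumptions than the original one, and it replaces $k^{kd}$ by $k^k$.

## 1 Introduction

In center-based clustering, we split $n$ points into $k$ clusters and choose a center for each, aiming at a small total distance from the points to their centers. The standard heuristic is Lloyd's *k-means method* [8], which alternately optimizes the assignment and the centers. It works with any *Bregman divergence* as the distance [3]. Examples are the squared Euclidean distance and the Kullback-Leibler divergence.

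The method stops after $n^{O(kd)}$ iterations [7], and Vattani [13] found planar instances that need $2^{\Omega(n)}$. *Smoothed analysis* asks instead for the expected number of iterations after an adversarial input has been randomly perturbed. For squared Euclidean distances and Gaussian noise, Arthur and Vassilvitskii [2] obtained $\mathrm{poly}(n^k,1/\sigma)$. Manthey and Röglin [9] improved this, and Arthur, Manthey, and Röglin [1] reached a polynomial bound by a long case analysis that relies on Gaussian noise. See [4] for a survey.

For general Bregman divergences and general noise, the best bounds we know of are the two quoted in the abstract [10, Theorems 5.1 and 5.2]. They have separate proofs. Together, these proofs control the points near bisectors, the distances between centers, the points near the boundary of the domain, and several types of iterations. We give one proof of both bounds that needs none of these steps. The worst-case lower bound in [10] is a separate result, which we do not revisit.

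Section 2 fixes the model, and Section 3 describes the result and the idea. Section 4 contains the analysis. In Section 5 we deduce the two bounds, and Section 6 concludes.

## 2 Preliminaries

The data points are $x_1,\dots,x_n\in\mathbb{R}^d$. A *cluster* is a non-empty set $A\subseteq[n]=\{1,\dots,n\}$. Its indicator vector is $\mathbf 1_A\in\{0,1\}^n$, and its center of mass is $\mathrm{cm}(A)=\frac1{|A|}\sum_{p\in A}x_p$. Partitions of $[n]$ into clusters are unordered.

### 2.1 Bregman Divergences

Let $\Phi$ be strictly convex on a convex domain $\mathbb D\subseteq\mathbb{R}^d$ and differentiable in its interior. Its Bregman divergence is
$$d_\Phi(x,c)=\Phi(x)-\Phi(c)-\langle x-c,\nabla\Phi(c)\rangle .$$
It is zero for $x=c$ and positive otherwise. For fixed $c$, the function $d_\Phi(\cdot,c)-\Phi$ is affine. Hence $d_\Phi(\cdot,c)-d_\Phi(\cdot,\mathrm{cm}(A))$ is affine too, and summing it over $A$ gives the known identity [3]
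$$\sum_{p\in A}d_\Phi(x_p,c)-\sum_{p\in A}d_\Phi(x_p,\mathrm{cm}(A))=|A|\cdot d_\Phi(\mathrm{cm}(A),c).\tag{1}$$

### 2.2 k-Means Method

The method starts from at most $k\le n$ arbitrary centers. An *iteration* assigns each point $x_p$ to a center $c$ that minimizes $d_\Phi(x_p,c)$ and then moves each center to the center of mass of its cluster. A point leaves its cluster only for a strictly closer center, and other ties are broken arbitrarily. As in [1], a center that is left without points is deleted. The method stops when an iteration changes nothing.

We write $T$ for the number of iterations and $W$ for its worst-case value. The *potential* is the sum of the divergences from the points to their centers. After an iteration, it depends only on the current partition. By (1), it never increases, and it strictly decreases whenever a point is reassigned. Thus iterations $1,\dots,T-1$ produce distinct partitions.

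As in [10], we assume $n\ge4$. Since $k$ is only an upper bound on the number of centers, we may also assume $k\ge4$.

### 2.3 Perturbation Model

**Assumptions.** The points $x_1,\dots,x_n\in\mathbb D$ are independent and satisfy two of the three conditions of [10, Section 2.3.2]:

- Each $x_p$ has a density bounded by $\sigma^{-d}$.
- With probability at least $1-1/W$, all points lie in the cube $\mathcal D=[-D,D+1]^d$.

Almost surely, all points and all centers of mass then lie in the interior of $\mathbb D$. The *smoothed running-time* is the largest value of $\mathrm E[T]$ under these conditions.

**Parameterization.** We use two of the parameters of [10]. The number $\xi>0$ satisfies
$$d_\Phi(x,y)\ge\xi\|x-y\|^2\quad\text{on }\mathbb D\cap\mathcal D.\tag{2}$$
The number $P$ is the largest potential that is possible after the first iteration when all points lie in $\mathcal D$.

To absorb additive terms, we note that $P=\Omega(\xi\sigma^2)$. Indeed, $\mathbb D\cap\mathcal D$ has volume at least $\sigma^d/2$, so it contains two points at distance at least $\sigma/3$. If the initial centers coincide, these two points can end up in the same cluster.

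## 3 Our Contributions

**Results.** For every integer $s$ with $4\le s\le k$, we bound the smoothed running-time by
$$\frac{P}{\xi\sigma^2}\cdot k^{O(s)}\,n^{O(k/s)}$$
(Theorem 4.6). Taking $s\approx\sqrt k$ gives the first bound of Manthey and Röglin. Taking $s$ to be a small constant fraction of $k$ gives a stronger form of the second. We need neither their assumption on the probability of lying near a hyperplane nor an upper bound on the curvature of $\Phi$, and $d$ is arbitrary.

**Main Idea and Technical Difficulties.** A long block of iterations with a small potential drop yields many partitions with almost the same centers. The indicator vectors of their clusters must span a space whose dimension exceeds the number of centers by some $r\ge s$. Each extra dimension gives an independent integer combination of the data points that is almost zero. For fixed partitions, this is very unlikely.

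The difficulty is the union bound. We need up to $s$ partitions to exhibit the extra dimensions, and paying $n^{O(kd)}$ for each of them is too expensive. We therefore count them together. Once the first partition and a small amount of further data are known, all the others are determined by only $r(d+1)$ real parameters. So the factor $n^{O(kd)}$ is paid once, and the remaining cost grows with $r$, as does the gain.

Several ingredients come from earlier work. Bounding the potential drop by the movement of centers follows [2]. The closest precedent is [10, Lemma 4.14], based on [9]. It fixes most of the points, enumerates their Voronoi partitions, and shows that in a single iteration many changing clusters are unlikely to all keep their centers almost in place. Long blocks without a repeated partition appear in [10, Lemma 4.7]. Using the rank of a sequence of local search steps is the approach of Etscheid and Röglin [5] to Max-Cut, and counting partitions by an arrangement in parameter space is due to Inaba, Katoh, and Imai [7]. What we add is the joint count of several partitions in terms of their rank.

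## 4 Smoothed Analysis of k-Means with Bregman Divergences

Throughout this section, we fix an integer $s$ with $4\le s\le k$ and set
$$L=k^{3s},\qquad K=k^{14s}\,n^{13k/s}.$$
Section 4.1 proves a statement about random points that involves neither $\Phi$ nor the algorithm. Section 4.2 applies it to blocks of $L$ iterations.

### 4.1 A Property of Perturbed Point Sets

We call a partition $\{C_1,\dots,C_\ell\}$ of $[n]$ a *Voronoi partition* if there are affine functions $f_1,\dots,f_\ell$ on $\mathbb{R}^d$ such that $f_i(x_p)<f_j(x_p)$ whenever $p\in C_i$ and $j\ne i$.

**Lemma 4.1.** *For every $\varepsilon>0$, the following event has probability at most $(K\varepsilon/\sigma)^4$: There are distinct Voronoi partitions $\pi_0,\dots,\pi_L$, all with the same number $\ell\le k$ of clusters, such that for every cluster $A$ of every $\pi_t$ some cluster $A'$ of $\pi_0$ satisfies $\|\mathrm{cm}(A)-\mathrm{cm}(A')\|\le\varepsilon$.*

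The proof uses three elementary facts. To state the first, consider a sequence of partitions of $[n]$ into $\ell$ clusters each. Its *incidence matrix* $M$ has $n$ rows and one block of $\ell$ columns per partition, namely the indicator vectors of its clusters. Thus every row consists of one standard unit vector per block. A *base* is a set $B\subseteq[n]$ whose rows form a basis of the row space. The *trace* of a partition is its restriction to $B$. Restricting to a base is the usual way to count 0/1 vectors in a subspace (cf. [12]).

**Lemma 4.2.** *Let $M$ have rank $\ell+r$, and let $B$ be a base. Then restriction to $B$ is injective on the column space of $M$. Each partition in the sequence has a trace with exactly $\ell$ classes, and distinct partitions have distinct traces. The set $B$ has at most $(\ell+r)^{2r}$ partitions into $\ell$ classes.*

*Proof.* If $Mw$ vanishes on $B$, then $w$ is orthogonal to all rows, so $Mw=0$. This proves injectivity. In particular, every cluster meets $B$, and different clusters meet $B$ in different sets.

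In a partition of $B$ into $\ell$ classes, exactly $r$ elements are not the minimum of their class. Listing each of them together with that minimum determines the partition. □

The second fact is a form of the standard bound on the number of vertices of a Minkowski sum [6].

**Lemma 4.3.** *Fix $I\subseteq[n]$ and the positions $x_p$ for $p\in I$. Let $U\subseteq\mathbb{R}^q$ be a subspace of dimension $u$. For $p\in I$, let $Z_p$ be a set of at most $m$ vectors that lies in a translate of $U$. Call a tuple $(z_p)_{p\in I}$ realizable if there is an affine map $F\colon\mathbb{R}^d\to\mathbb{R}^q$ such that each $z_p$ is the unique minimizer of $\langle F(x_p),z\rangle$ over $z\in Z_p$. Then at most $(nm^2)^{u(d+1)}$ tuples are realizable.*

*Proof.* The tuple is determined by the signs of $\langle F(x_p),z-z'\rangle$ for $p\in I$ and distinct $z,z'\in Z_p$. Since $z-z'\in U$, we may replace $F$ by its orthogonal projection to $U$.

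The affine maps into $U$ form a space of dimension $e=u(d+1)$. In this space, the equations $\langle F(x_p),z-z'\rangle=0$ define $h\le n\binom m2$ hyperplanes. The maps that realize a given tuple form an open set, so one of them avoids all these hyperplanes. It thus suffices to count the regions into which $h$ hyperplanes cut $\mathbb{R}^e$. There are at most $\sum_{i\le e}\binom hi$ regions [11, Section 6.1], and this is at most $(h+1)^e\le(nm^2)^e$. □

The third fact is a vector version of an estimate used in [5].

**Lemma 4.4.** *Let $v_1,\dots,v_r\in\mathbb Z^n$ have linearly independent restrictions to $B\subseteq[n]$. For any fixed positions of the points outside $B$, the random vector $\bigl(\sum_p v_j(p)\,x_p\bigr)_{j\in[r]}\in\mathbb{R}^{rd}$ has a density bounded by $\sigma^{-rd}$.*

*Proof.* Choose $r$ indices in $B$ on which the $v_j$ form a non-singular matrix $G$, and condition on all other points. The $r$ remaining points have joint density at most $\sigma^{-rd}$. Our vector is their image under an affine map with determinant $(\det G)^d$, which is a non-zero integer. So its conditional density is at most $\sigma^{-rd}$, and averaging preserves this bound. □

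*Proof of Lemma 4.1.* We may assume $K\varepsilon\le\sigma$. We extract a small witness from the event, count the possible witnesses, and apply a union bound.

**Witnesses.** Let $\ell\le k$, $r\ge s$, and $B\subseteq[n]$ with $|B|=\ell+r$. A *witness of type* $(\ell,r,B)$ consists of Voronoi partitions $\pi_0,\dots,\pi_s$ with $\ell$ clusters each and of $r$ pairs $(A_j,A_j')$ of their clusters such that

1. $B$ is a base of the incidence matrix $M$ of $\pi_0,\dots,\pi_s$,
2. the vectors $v_j=|A_j'|\,\mathbf 1_{A_j}-|A_j|\,\mathbf 1_{A_j'}$ for $j\in[r]$ are linearly independent, and
3. $\|\mathrm{cm}(A_j)-\mathrm{cm}(A_j')\|\le\varepsilon$ for all $j$.

Suppose that the event occurs. Since $L+1>(2k)^{2s}\ge(\ell+s)^{2s}$, Lemma 4.2 shows that the incidence matrix of $\pi_0,\dots,\pi_L$ has rank greater than $\ell+s$. The $\ell$ columns of $\pi_0$ are independent, so we can extend them by $s$ further columns to an independent set. After renumbering, these columns belong to $\pi_1,\dots,\pi_s$.

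The matrix $M$ of $\pi_0,\dots,\pi_s$ then has rank $\ell+r$ for some $r\ge s$. Take any base $B$, and extend the columns of $\pi_0$ to a column basis of $M$ by columns $\mathbf 1_{A_1},\dots,\mathbf 1_{A_r}$. Let $A_j'$ be the cluster of $\pi_0$ that the event provides for $A_j$. The $v_j$ are independent even modulo the columns of $\pi_0$. Thus a witness exists.

**Counting.** Fix a type $(\ell,r,B)$ and the positions of all points outside $B$. A *candidate* is a choice of partitions and pairs that is a witness of this type for some placement of the points in $B$. The set of candidates depends only on what we have fixed. We specify a candidate in four steps, using that $M$ has $(s+1)\ell\le k^3$ columns and hence $\ell+r\le k^3$.

(a) *The traces of $\pi_0,\dots,\pi_s$.* By Lemma 4.2, there are at most $(k^3)^{2r(s+1)}\le k^{8rs}$ choices. Order the clusters of each partition by their least element in $B$. Now the rows of $M$ indexed by $B$ are known, and hence so is the row space $R$ of $M$.

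(b) *The partition $\pi_0$ outside $B$.* Apply Lemma 4.3 with $I=[n]\setminus B$ and $U=\mathbb{R}^\ell$, where each $Z_p$ consists of the $\ell$ standard unit vectors and $F$ lists the affine functions that define $\pi_0$. There are at most $(nk^2)^{k(d+1)}\le n^{6kd}$ choices.

(c) *The partitions $\pi_1,\dots,\pi_s$ outside $B$.* Let $U$ consist of the vectors in $R$ whose $\pi_0$-block is zero. The projection of $R$ to this block is all of $\mathbb{R}^\ell$, so $\dim U=r$. For $p\notin B$, let $Z_p$ be the set of vectors in $R$ that have a standard unit vector in every block and agree with row $p$ in the $\pi_0$-block. This set is determined by (a) and (b). It has at most $k^s$ elements, lies in a translate of $U$, and contains row $p$.

Let $F$ list the affine functions that define $\pi_0,\dots,\pi_s$, one per column of $M$. For $z\in Z_p$, the number $\langle F(x_p),z\rangle$ is a sum of one function value from each block. Row $p$ selects the strictly smallest value in every block, so it is the unique minimizer over $Z_p$. By Lemma 4.3, there are at most $(nk^{2s})^{r(d+1)}\le(n^2k^{4s})^{rd}$ choices for the rows outside $B$.

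(d) *The pairs $(A_j,A_j')$.* There are at most $k^{6r}$ choices.

**Union bound.** Fix a candidate. Its vectors $v_j$ are independent and lie in the column space of $M$. By Lemma 4.2, their restrictions to $B$ are independent. Condition 3 implies
$$\Bigl\|\sum_p v_j(p)\,x_p\Bigr\|=|A_j|\,|A_j'|\cdot\|\mathrm{cm}(A_j)-\mathrm{cm}(A_j')\|\le n^2\varepsilon\qquad\text{for all }j\in[r].$$
By Lemma 4.4, the candidate is therefore a witness with probability at most $(2n^2\varepsilon/\sigma)^{rd}$.

We sum over the candidates, average over the points outside $B$, and sum over the at most $n^{k+r}$ sets $B$. For given $\ell$ and $r$, a witness exists with probability at most
$$n^{k+r}\cdot k^{8rs}\cdot n^{6kd}\cdot(n^2k^{4s})^{rd}\cdot k^{6r}\cdot\Bigl(\frac{2n^2\varepsilon}{\sigma}\Bigr)^{rd}
\le n^{7kd}\Bigl(\frac{k^{14s}n^5\varepsilon}{\sigma}\Bigr)^{rd}
\le\Bigl(\frac{K\varepsilon}{n\sigma}\Bigr)^{rd}.$$
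The first inequality uses $2k^6\le k^{2s}$. The second uses $k\le rk/s$ and $k/s\ge1$. As $rd\ge4$, the last expression is at most $n^{-4}(K\varepsilon/\sigma)^4$. Summing over the at most $n^2$ pairs $(\ell,r)$ completes the proof. □

### 4.2 An Upper Bound

We first check that ties do not occur.

**Lemma 4.5.** *Almost surely, every iteration after the first produces a Voronoi partition.*

*Proof.* Such an iteration assigns the points by comparing the affine functions $d_\Phi(\cdot,c)-\Phi$, where the centers $c$ are centers of mass of disjoint clusters. It suffices to show, for fixed $p$ and fixed disjoint clusters $A$ and $A'$, that almost surely $d_\Phi(x_p,\mathrm{cm}(A))\ne d_\Phi(x_p,\mathrm{cm}(A'))$.

Almost surely $\mathrm{cm}(A)\ne\mathrm{cm}(A')$. If $A$ or $A'$ equals $\{p\}$, then exactly one of the two divergences is zero. Otherwise $\mathbf 1_{\{p\}},\mathbf 1_A,\mathbf 1_{A'}$ are independent, so $(x_p,\mathrm{cm}(A),\mathrm{cm}(A'))$ has a joint density by Lemma 4.4. For $c\ne c'$, the affine function $d_\Phi(\cdot,c)-d_\Phi(\cdot,c')$ is non-zero at $c$, so its zero set has measure zero. The claim follows from Fubini's theorem. □

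**Theorem 4.6.** *For every integer $s$ with $4\le s\le k$, the smoothed running-time of k-means with the divergence $d_\Phi$ is*
$$O\Bigl(\frac{P}{\xi\sigma^2}\cdot k^{34s}\,n^{26k/s}\Bigr),$$
*where the hidden constant is absolute.*

*Proof.* The event that some point lies outside $\mathcal D$ contributes at most $W\cdot W^{-1}=1$ to $\mathrm E[T]$. On this event, set $N=0$. Otherwise, cut iterations $3,\dots,T-1$ into blocks of $L$ consecutive iterations and a shorter remainder, and let $N$ be the number of blocks in which no center is deleted. At most $k-1$ blocks contain a deletion, so $T\le(N+k)L+2$.

Suppose that $N\ge\tau>0$. Then one of these $N$ blocks lowers the potential by at most $P/\tau$. By (1) and (2), moving a center by a distance $\delta$ lowers the potential by at least $\xi\delta^2$. By the Cauchy-Schwarz inequality, each center therefore travels a total distance of at most
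$$\varepsilon=\sqrt{\frac{LP}{\xi\tau}}$$
during this block.

The partition before the block and the $L$ partitions produced in it are distinct and have the same number of clusters. By Lemma 4.5, they are almost surely Voronoi partitions. So the event of Lemma 4.1 occurs, and
$$\Pr[N\ge\tau]\le\Bigl(\frac{K\varepsilon}{\sigma}\Bigr)^4=\frac{a^2}{\tau^2},\qquad\text{where }a=\frac{K^2LP}{\xi\sigma^2}.$$
Hence $\mathrm E[N]\le\int_0^\infty\min\{1,a^2/\tau^2\}\,\mathrm d\tau=2a$, and $\mathrm E[T]\le(2a+k)L+3$. Since $P=\Omega(\xi\sigma^2)$, this is $O(aL)$. Finally, $K^2L^2=k^{34s}n^{26k/s}$. □

## 5 Applying the Smoothed Analysis

It remains to choose $s$. The choice $s=\max\{4,\lceil\sqrt k\rceil\}$ and $k\le n$ give [10, Theorem 5.1].

**Theorem 5.1.** *The smoothed running-time of k-means with the divergence $d_\Phi$ is at most $\dfrac{P}{\xi\sigma^2}\cdot n^{O(\sqrt k)}$.*

For $s=\max\{4,\lceil k/34\rceil\}$, we have $k^{34s}\le k^{k+136}$ and $k/s\le34$. This gives the second bound.

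**Theorem 5.2.** *The smoothed running-time of k-means with the divergence $d_\Phi$ is at most $\dfrac{P}{\xi\sigma^2}\cdot k^k\cdot n^{O(1)}$.*

Let us verify that this contains [10, Theorem 5.2], whose bound reads
$$P\cdot k^{kd}\cdot\frac{Q'^2\xi'^3}{4\xi^5\varepsilon^{*2}}\cdot\mathrm{poly}(n,1/\sigma).$$
The polynomial there may depend on $D$, and $\varepsilon^*\le D+1$ is a distance from the boundary of $\mathbb D\cap\mathcal D$. On an inner part of this set, $\xi'$ bounds $d_\Phi(x,y)/\|x-y\|^2$ from above and $Q'$ is a Lipschitz constant of $\nabla\Phi$. By (2), we have $\xi'\ge\xi$. We also have $Q'\ge2\xi$, because $d_\Phi(x,y)+d_\Phi(y,x)=\langle x-y,\nabla\Phi(x)-\nabla\Phi(y)\rangle$.

Scaling $\Phi$ scales the displayed bound but does not affect the algorithm, so the bound presupposes a normalization. The step after inequality (8) in [10] tacitly uses $\xi'\ge\sqrt\xi$, which holds, for example, whenever $\xi'\ge1$. With it,
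$$\frac{Q'^2\xi'^3}{4\xi^5\varepsilon^{*2}}\ge\frac{\xi'^2}{\xi^2(D+1)^2}\ge\frac1{\xi(D+1)^2}.$$
So our bound implies theirs.

Since $d$ has left the exponent, we also obtain a stronger form of [10, Corollary 5.3], which requires $k,d\in O(\sqrt{\log n/\log\log n})$.

**Corollary 5.3.** *If $P/\xi\le\mathrm{poly}(n,1/\sigma)$ and $k\in O(\log n/\log\log n)$, then the smoothed running-time is polynomial in $n$ and $1/\sigma$, in any dimension.*

For a specific divergence, only $P/\xi$ has to be estimated. Consider, for instance, a Mahalanobis distance $(x-c)^TA(x-c)$ whose matrix has its eigenvalues in $[1,\lambda_{\max}]$. We can take $\xi=1$, and $P\le\lambda_{\max}\,nd(2D+1)^2$. Thus the factor $k^{kd}\lambda_{\max}^6$ in [10, Theorem 5.4] becomes $k^k\lambda_{\max}$.

## 6 Concluding Remarks

Both smoothed bounds follow from one fact: a perturbed point set is unlikely to have many Voronoi partitions with nearly the same centers of mass. Choosing $s\in[4,k]$ as close as possible to $\sqrt{k\log n/\log k}$ in Theorem 4.6 gives the bound
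$$\frac{P}{\xi\sigma^2}\cdot n^{O(1)}\cdot\exp\Bigl(O\bigl(\sqrt{k\log k\,\log n}\bigr)\Bigr).$$

The question from [10] whether a polynomial bound holds for all $k$ is not settled here. In our proof, the obstacle is step (b), which specifies the entire first partition even if only a few of its clusters ever change.
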